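# How small can a quasi-homotone subdifferential be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penot derived the intersection formula for normal cones from an order property of subdifferentials called quasi-homotonicity. We ask what this property forces a subdifferential to contain. We consider locally Lipschitzian functions on Banach spaces, and subdifferentials which obey Penot's axioms, the exact sum rule and the Lipschitz bound. No closedness of the graph is assumed. Quasi-homotonicity on the spaces $X\times\mathbb R^n$ then yields a multidirectional mean value inequality whose subgradient is taken at the reference point itself. Consequently, among the quasi-homotone subdifferentials of this kind which have weak\* closed values and dominate the upper Dini derivatives, there is a smallest one. Its weak\* closed convex hull is Treiman's b-subdifferential. We also show that, on an infinite dimensional space, a subdifferential of this kind which reduces to the Gâteaux derivative is quasi-homotone for no norm. Its normal cone depends on the norm and violates the intersection formula. In particular, the moderate subdifferential is quasi-homotone exactly in finite dimensions.

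**Key words:** b-subdifferential, distance function, Gâteaux derivative, mean value inequality, moderate subdifferential, normal cone, quasi-homotone

## 1 Subdifferentials and order

Let $\mathscr X$ be a class of real Banach spaces such that $X\times\mathbb R\in\mathscr X$ whenever $X\in\mathscr X$. Throughout, subdifferentials are applied only to locally Lipschitzian functions. Following Penot [11], a *subdifferential* assigns a set $\partial f(x)\subset X^*$ to each such function $f$ on $X\in\mathscr X$ and each $x\in X$, subject to the conditions below. (His condition (S1) concerns infinite values and is void here.)

(S2) $\partial f(x)$ depends only on the values of $f$ near $x$;

(S3) for convex $f$, it is the subdifferential of convex analysis;

(S4) $0\in\partial f(x)$ at a local minimizer $x$;

(S5) $\partial f(y,z)\subset\partial g(y)\times\partial h(z)$ when $f(y,z)=g(y)+h(z)$;

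(S6) $\partial f(x)\subset c\,\partial g(Ax+b)\circ A$ when $f=c\,g(A\,\cdot+b)$, with $c\ge0$ and $A$ linear, continuous and onto.

**Definition 1.1.** *A subdifferential is* **admissible** *if $\partial(f+g)(x)\subset\partial f(x)+\partial g(x)$ for all $f,g,x$, and if $\partial f(x)\subset B_{X^*}$ for every $f$ with Lipschitz rate $1$.*

Both requirements appear in [11, Section 2], as does the next notion.

**Definition 1.2.** ([11]) *Let $d_S$ denote the distance to $S\subset X$ for a given compatible norm. The subdifferential is* **quasi-homotone** *for this norm if $\partial d_S(x)\subset\partial f(x)$ whenever $x\in S$, $f\ge d_S$ and $f$ vanishes on $S$. When no norm is specified, this is required for all compatible norms.*

Put $N(S,x):=\mathbb R_+\partial d_S(x)$. For a quasi-homotone admissible subdifferential, this cone is independent of the norm. Moreover, the linear estimate $d_{S_1\cap S_2}\le c(d_{S_1}+d_{S_2})$ near $x\in S_1\cap S_2$ implies

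$$N(S_1\cap S_2,x)\subset N(S_1,x)+N(S_2,x). \tag{1}$$

These are Propositions 2.4 and 2.6 of [11].

**Examples.** The Clarke subdifferential [2], the approximate subdifferential [6] and, on Asplund spaces, the limiting Fréchet subdifferential [10] are quasi-homotone (see [11], [12]). Two further subdifferentials are named in [11], but their quasi-homotonicity is not decided there.

1) The *moderate subdifferential* $\partial^\diamond f(x)$ of Michel and Penot [9] is the weak\* compact convex set with support function

$$f^\diamond(x;v):=\sup_{w\in X}\ \limsup_{t\downarrow0}\frac{f(x+tw+tv)-f(x+tw)}{t}.$$

It is admissible, and it reduces to the Gâteaux derivative when the latter exists.

2) The *b-subdifferential* $\partial^bf(x)$ of Treiman [14] is taken here to be the weak\* compact convex set with support function

$$f^b(x;v):=\sup_{\lambda>0}\ \limsup_{t\downarrow0}\ \sup_{\|w\|\le\lambda}\frac{f(x+tw+tv)-f(x+tw)}{t}.$$

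By compactness, $\partial^b=\partial^\diamond$ in finite dimensions.

Both were designed to be smaller than Clarke's subdifferential. This leads to our question: how small can an admissible subdifferential be if it is quasi-homotone?

The closest earlier results are the minimality theorems of Ioffe [5] and of Mordukhovich and Shao [10], and Ioffe's uniqueness theorem [7], [8]; see also Voisei [16]. They assume robustness, that is, a closedness property of the graph of $\partial f$, or else pass to a closure of this graph. Hence they do not apply to $\partial^\diamond$ and $\partial^b$ themselves. We are not aware of an earlier minimality theorem based on quasi-homotonicity.

Our basic inequality is Theorem 3.1. Theorem 4.4 uses it to determine the common part of all quasi-homotone admissible subdifferentials with weak\* closed values, and the smallest of those which dominate the upper Dini derivatives. Theorem 5.1 shows that, in infinite dimensions, an admissible subdifferential reducing to the Gâteaux derivative loses quasi-homotonicity and both of the consequences just recalled.

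## 2 Elementary properties of admissible subdifferentials

In Sections 2 and 3, $\partial$ is admissible. We write

$$\sigma_f(x;v):=\sup\{\langle x^*,v\rangle:x^*\in\partial f(x)\},\qquad \sigma_f(v):=\sigma_f(0;v).$$

We use the following facts without comment.

- By (S6), $\partial$ commutes with translations, and $\partial(cf\circ A)(x)=c\,\partial f(Ax)\circ A$ for $c>0$ and any automorphism $A$. So quasi-homotonicity passes from a norm $\|\cdot\|$ to the norm $\|A\,\cdot\|$.
- By (S3) and the sum rule, adding a continuous affine function to $f$ translates $\partial f(x)$ by its linear part.
- A function with rate $\ell$ near $x$ agrees near $x$ with a function having rate $\ell$ everywhere. So its subgradients at $x$ have norm at most $\ell$.

**Lemma 2.1.** *If $f(u+rv)-f(u)\le ar$ for all $u$ near $x$ and all small $r\ge0$, then $\sigma_f(x;v)\le a$.*

*Proof.* The case $v=0$ is trivial. After normalizing and subtracting a linear form, we may assume $x=0$, $\|v\|=1$ and $a=0$. Let $\ell$ be a rate of $f$ near $0$, and choose $v^*$ with $\|v^*\|=\langle v^*,v\rangle=1$. Near $0$, the function $g:=f+\frac\ell2v^*$ has rate $3\ell/2$, and it has rate $\ell/2$ on lines parallel to $v$. For $\varepsilon>0$, the automorphism

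$$Au:=\langle v^*,u\rangle v+\varepsilon(u-\langle v^*,u\rangle v)$$

fixes $v$, and $g\circ A$ has rate $\ell/2+3\ell\varepsilon$ near $0$. Hence $\sigma_f(v)+\ell/2=\sigma_{g\circ A}(v)\le\ell/2+3\ell\varepsilon$. Let $\varepsilon\to0$. $\square$

**Definition 2.2.** *We call $\partial$* **dominating** *if, for all $f,x,v$,*

$$\sigma_f(x;v)\ge\limsup_{t\downarrow0}t^{-1}\big(f(x+tv)-f(x)\big).$$

*A set $T\subset(0,\infty)$ is* **sufficient** *for $\partial$ if it contains an interval $(0,t_0)$, or if $\partial$ is dominating and $0\in\operatorname{cl}T$.*

The displayed inequality is the one defining upper semi-regular convexificators [4]. It holds for every subdifferential containing $\partial^\diamond$. Positive multiples of a sufficient set are sufficient.

**Lemma 2.3.** *If $T$ is sufficient, $v\ne0$, and $f(x+tv)\ge f(x)+ct$ for all $t\in T$, then $\sigma_f(x;v)\ge c$.*

*Proof.* Only the case $T\supset(0,t_0)$ needs an argument. Assume $x=0$, choose $v^*$ with $\langle v^*,v\rangle=1$, and put

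$$h(u):=-c\langle v^*,u\rangle+L\|u-\langle v^*,u\rangle v\|+L\max(-\langle v^*,u\rangle,0).$$

For large $L$, the function $f+h$ has a local minimum at $0$. So some $x^*\in\partial f(0)$ satisfies $-x^*\in\partial h(0)$. Since $h$ is convex, $-\langle x^*,v\rangle\le h(v)=-c$. $\square$

## 3 A multidirectional inequality

The following weak form of quasi-homotonicity will suffice.

(Q) *For each $n\ge1$, $\partial$ is quasi-homotone for at least one compatible norm on $X\times\mathbb R^n$.*

**Theorem 3.1.** *Let $\partial$ be admissible and satisfy* (Q) *for some $X\in\mathscr X$. Let $f$ be locally Lipschitzian on $X$, let $x\in X$, and let $V\subset X$ be nonempty, bounded and convex. Let $c\in\mathbb R$, $\lambda>0$, and let $T$ be sufficient. Suppose that for each $t\in T$ there is $x_t$ with $\|x_t-x\|\le\lambda t$ and*

$$f(x_t+rv)\ge f(x_t)+cr\qquad(v\in V,\ 0\le r\le t). \tag{2}$$

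*Then*

$$\sup_{x^*\in\partial f(x)}\ \inf_{v\in V}\ \langle x^*,v\rangle\ge c .$$

The form of the conclusion, with one subgradient serving all directions in $V$, is borrowed from Clarke and Ledyaev [3]. Their inequality produces subgradients near the points $x_t$. Without robustness these cannot be carried to $x$, and the vectors $(x_t-x)/t$ need not have a norm cluster point.

We shall instead place the points $x_t$ in a set whose distance function has slope almost $1$ on an explicit region of $X\times\mathbb R^n$. The next two propositions show that every admissible subdifferential detects this slope. Quasi-homotonicity will then transfer it to $f$.

In both propositions, $W\in\mathscr X$ is given with a topological decomposition $W=Y\times\mathbb R\times\mathbb R^{n-1}$, where $n\ge3$. Its points are written $q=(y,s,z)$. The norm of $Y$ is $\|\cdot\|$, and $|z|$ is the Euclidean norm. We set

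$$e:=(0,1,0),\qquad Z:=\{q:z=0\},$$

$$U(T):=\{z:\ t/n\le|z|\le n^2t\ \text{ for some }t\in T\},$$

$$\Omega(T):=\{(y,s,z):\ z\in U(T),\ \|y\|\le n|z|,\ |s|\le n|z|\}.$$

**Proposition 3.2.** *Let $T$ be sufficient, let $\varepsilon\in(0,1)$, and let $\psi$ be Lipschitzian on $W$. Suppose that the partial derivative of $\psi$ with respect to $s$, wherever it exists, is at least $-2$ on $W$ and at least $1-\varepsilon$ on $\Omega(T)$. Then $\sigma_\psi(e)\ge1-\varepsilon-6/n$.*

*Proof.* Write $s=s_1$ and $z=(s_2,\dots,s_n)$. Define

$$g_t(q):=\Big(\sum_{j=1}^n\min(s_j,t)-\max_{1\le j\le n}s_j-\|y\|-t\Big)^+,\qquad g:=\sup_{t\in T}g_t .$$

The functions $g_t$ have a common Lipschitz rate and vanish at $0$. Thus $g$ is Lipschitzian and $g(0)=0$. Since $g(0,t,\dots,t)\ge(n-2)t$ for $t\in T$, Lemma 2.3 gives $\sigma_g((0,1,\dots,1))\ge n-2$. Now $\sigma_g$ is subadditive and, like $g$, invariant under permutations of the $s_j$. Hence

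$$\sigma_g(e)\ge1-2/n. \tag{3}$$

Fix $t,y,z$ and put $m:=\max_{j\ge2}s_j$. The function $s\mapsto g_t(y,s,z)$ is piecewise affine with slopes at most $1$. In the interior of a piece with positive slope, we have $s<t$, $s<m$ and

$$\sum_{j\ge2}\min(s_j,t)>(m-s)+\|y\|+t .$$

The left side is positive and at most $n|z|$. Hence $m>0$, and each of $m-s$, $\|y\|$, $t$ is less than $n|z|$. In particular $|s|\le n|z|$. Each term on the left is also at most $t$, which gives $m<nt$ and $s_j>-nt$ for $j\ge2$. So $|z|\le n^2t$. Thus positive slopes occur only in $\Omega(T)$.

It follows that $(3-\varepsilon)g_t-2s-\psi$ has a nonpositive derivative almost everywhere on each line parallel to $e$. It is therefore nonincreasing in the direction $e$, and so is its supremum over $t\in T$. Lemma 2.1 and the sum rule give $(3-\varepsilon)\sigma_g(e)\le2+\sigma_\psi(e)$. We conclude by (3). $\square$

**Proposition 3.3.** *Let $\nu_0$ be a compatible norm on $W$ and let $\varepsilon\in(0,1)$. There are $R,C>0$ such that, for every $\Lambda\ge1$, there is an automorphism $A$ of $W$ for which the norm $\nu:=\nu_0\circ A$ has the following properties.*

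*(a) $\nu(y,s,z)\le\varepsilon\Lambda^{-1}\|y\|+(1+\varepsilon)|s|+C|z|$.*

*(b) Let $T$ be sufficient. Let $S$ be the union of $Z$ and a set of points $(y,-R|u|,u)$ with $\|y\|\le\Lambda|u|$, including at least one such point for each $u\in U(T)$. Then the $\nu$-distance to $S$ satisfies $\sigma_{d_S}(e)\ge1-\varepsilon-6/n$.*

*Proof.* Equip the $n$-dimensional space $W/Y$ with the quotient norm of $\nu_0$. Rescale a Euclidean norm on $W/Y$ so that it is at most the quotient norm, with equality at some unit vector $b_1$. Complete $b_1$ to an orthonormal basis $b_1,\dots,b_n$. Lift $b_2,\dots,b_n$ to vectors $\hat b_j\in W$, and choose $C_0$ with $\nu_0(\sum_{j\ge2}z_j\hat b_j)\le C_0|z|$ for all $z$. Fix $R\ge\max(10n,1/\varepsilon)$ so large that

$$n+2+C_0\sqrt{12nR}\le\varepsilon(R-3n), \tag{4}$$

and put $C:=C_0R^2$. Lift $b_1$ to $\hat b_1$ with $\nu_0(\hat b_1)\le1+1/R$.

Given $\Lambda$, let $A(y,s,z):=(\eta y,0,0)+s\hat b_1+R^2\sum_{j\ge2}z_j\hat b_j$, where $\eta>0$. This is an automorphism, and for small $\eta$ we have

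$$\big(s^2+R^4|z|^2\big)^{1/2}\le\nu(y,s,z)\le\varepsilon\Lambda^{-1}\|y\|+(1+1/R)|s|+C_0R^2|z|. \tag{5}$$

This proves (a).

To prove (b), let $q=(y,s,z)\in\Omega(T)$ and $\tau:=|z|>0$. By (5), a point of $S$ with last component $z$ is at distance at most

$$(n+1)\tau+(1+1/R)(R+n)\tau\le(R+3n)\tau$$

from $q$. So $d_S(q)$ can be computed using only those $p\in S$ with $\nu(q-p)\le(R+3n)\tau$.

Let $p$ be such a point and $u$ its last component. The lower bound in (5) gives $|z-u|\le2\tau/R$. Hence $u\ne0$, and $p=(y',-R|u|,u)$ with $\|y'\|\le2\Lambda\tau$. The second component of $q-p$ is

$$r:=s+R|u|\ge(R-3n)\tau .$$

Using the lower bound again, we obtain

$$R^4|z-u|^2\le(R+3n)^2\tau^2-r^2\le12nR\tau^2 .$$

The upper bound in (5), together with (4), now gives $\nu(q-p-re)\le\varepsilon r$. Since $\nu(q-p)\ge r\ge\tau$, convexity yields, for $0<h\le\tau$,

$$\nu(q-he-p)\le\Big(1-\frac hr\Big)\nu(q-p)+\frac hr\,\varepsilon r\le\nu(q-p)-(1-\varepsilon)h .$$

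Taking the infimum over $p$, we get $d_S(q)-d_S(q-he)\ge(1-\varepsilon)h$. As $\nu(e)\le2$, Proposition 3.2 applies to $\psi=d_S$. $\square$

*Proof of Theorem 3.1.* After discarding the large elements of $T$, we may assume that $x=0$ and that $f$ has a global rate $\ell$. Let $\rho:=\sup_{v\in V}\|v\|$, and fix $M>\ell\rho+|c|$.

Take $n\ge3$, $\varepsilon\in(0,1)$ and $W:=X\times\mathbb R\times\mathbb R^{n-1}$. Let $\nu_0$ be a norm on $W$ supplied by (Q). Apply Proposition 3.3 to obtain $R$ and $C$, and then the norm $\nu$ corresponding to $\Lambda:=\max(1,\rho,\lambda Cn^3)$. All distances below refer to $\nu$, for which $\partial$ is quasi-homotone.

The set $T':=(Cn^2)^{-1}T$ is sufficient. For each $u\in U(T')$, choose $t(u)\in T$ with $C|u|\le t(u)\le Cn^3|u|$. Put

$$p_u:=(x_{t(u)},-R|u|,u),\qquad S:=Z\cup\{p_u:u\in U(T')\}.$$

Since $\|x_{t(u)}\|\le\Lambda|u|$, Proposition 3.3(b) provides $\zeta\in\partial d_S(0)$ with $\langle\zeta,e\rangle\ge1-2\varepsilon-6/n$. For $v\in V$, Lemma 2.1 gives $|\langle\zeta,(v,0,0)\rangle|\le\nu(v,0,0)\le\varepsilon$. Therefore

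$$\langle\zeta,(v,1,0)\rangle\ge1-3\varepsilon-6/n\qquad(v\in V). \tag{6}$$

We now use $f$ to build a majorant of a multiple of $d_S$. Set

$$F(y,s,z):=f(y)+Ms,\qquad K:=\{r(v,1,0):r\ge0,\ v\in V\},\qquad \kappa:=\frac{M+c}{1+2\varepsilon}>0 .$$

The set $K$ is a convex cone, and $F$ is nondecreasing in every direction of $K$. For $q=p_u+r(v,1,0)\in p_u+K$, this monotonicity and (2) give

$$F(q)-F(p_u)\ge(M+c)\min(r,t(u)).$$

Comparing $q$ with $p_u$ and with $Z$ gives $d_S(q)\le\min((1+2\varepsilon)r,\,C|u|)$. Hence

$$F-F(p_u)\ge\kappa d_S\quad\text{on }p_u+K. \tag{7}$$

Let $L$ be the sum of $\kappa$ and a Lipschitz rate of $F$ for $\nu$. Define

$$\varphi_u:=(F-F(p_u))^++L\,d_{p_u+K},\qquad \varphi:=\min\Big(\kappa d_Z,\ \inf_{u\in U(T')}\varphi_u\Big).$$

The function $\varphi$ is Lipschitzian and vanishes on $S$. For $q\in W$ and $q'\in p_u+K$, relation (7) gives

$$F(q)-F(p_u)+L\nu(q-q')\ge\kappa d_S(q')+\kappa\nu(q-q')\ge\kappa d_S(q).$$

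So $\varphi\ge\kappa d_S$, and quasi-homotonicity yields $\kappa\zeta\in\partial\varphi(0)$.

The functions $\kappa d_Z-F$ and

$$\varphi_u-F=\max(-F(p_u),-F)+L\,d_{p_u+K}$$

are nonincreasing in every direction of $K$, because $K+K\subset K$. So is their infimum $\varphi-F$. By the sum rule and (S6),

$$\kappa\zeta=(x^*,M,0)+\omega\quad\text{with }x^*\in\partial f(0),\ \omega\in\partial(\varphi-F)(0).$$

By Lemma 2.1, $\omega\le0$ on $K$. With (6), this gives

$$\inf_{v\in V}\langle x^*,v\rangle+M\ge\frac{M+c}{1+2\varepsilon}\Big(1-3\varepsilon-\frac6n\Big).$$

The constant $M$ does not depend on $\varepsilon$ or $n$. Letting $\varepsilon\to0$ and $n\to\infty$ completes the proof. $\square$

## 4 The smallest quasi-homotone subdifferentials

We now construct subdifferentials which match this lower bound. The construction combines two known ideas. Restriction to finite dimensional subspaces comes from Ioffe [6]. The use of base points whose distance to $x$ is controlled linearly by the scale of observation comes from Treiman [14], [15].

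Write $\partial^-$ and $\bar\partial$ for the Fréchet and limiting subdifferentials on a finite dimensional space. We use the classical rule $\bar\partial(\psi_1+\psi_2)\subset\bar\partial\psi_1+\bar\partial\psi_2$ for locally Lipschitzian functions [13, Corollary 10.9].

Let $T\subset(0,\infty)$ with $0\in\operatorname{cl}T$, and let $E$ be a finite dimensional subspace of $X$. A *$T$-limit of $f$ at $x$ along $E$* is a locally uniform limit on $E$ of functions

$$\psi_k(h):=t_k^{-1}\big(f(u_k+t_kh)-f(u_k)\big),\quad\text{where }t_k\in T,\ t_k\to0,\ \sup_k\frac{\|u_k-x\|}{t_k}<\infty. \tag{8}$$

By Ascoli's theorem, every such sequence has a convergent subsequence.

**Definition 4.1.** *Let $D_Ef(x)\subset E^*$ be the closure of the union of the sets $\partial^-\psi(0)$ over all $T$-limits $\psi$ of $f$ at $x$ along $E$. Set*

$$\partial_Tf(x):=\{x^*\in X^*:\ x^*|_E\in D_Ef(x)\text{ for every finite dimensional }E\},$$

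*and $\partial^\natural:=\partial_{(0,\infty)}$.*

If $\psi$ is a $T$-limit, so is $\psi(a+\cdot)-\psi(a)$ for each $a\in E$. Hence $D_Ef(x)$ contains $\bar\partial\psi(a)$ for all $a$. If $f$ has rate $\ell$ near $x$, then $D_Ef(x)$ is a compact subset of $\ell B_{E^*}$. For $E\subset E'$, restriction maps $D_{E'}f(x)$ into $D_Ef(x)$.

**Lemma 4.2.** *One has $x^*\in\partial_Tf(x)$ if and only if, for every finite dimensional $E$ and every $\varepsilon>0$, there is $\lambda\ge1$ such that, for arbitrarily small $t\in T$, some $u\in X$ satisfies*

$$\|u-x\|\le\lambda t,\qquad f(u+h)\ge f(u)+\langle x^*,h\rangle-\varepsilon\|h\|\quad(h\in E,\ \|h\|\le t/\lambda). \tag{9}$$

*Proof.* Passing to the limit in (9) gives a $T$-limit $\psi$ such that $\psi-x^*+\varepsilon\|\cdot\|$ has a local minimum at $0$. By the sum rule, $x^*|_E$ is within $\varepsilon$ of $\bar\partial\psi(0)\subset D_Ef(x)$. As $\varepsilon$ is arbitrary, the condition is sufficient.

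Conversely, let $x^*|_E\in D_Ef(x)$ and $\varepsilon>0$. There are a $T$-limit $\psi=\lim\psi_k$ and $\delta>0$ such that $0$ is the unique minimizer of $\psi-x^*+\varepsilon\|\cdot\|$ on $2\delta B_E$. Minimizers $a_k$ of $\psi_k-x^*+\varepsilon\|\cdot\|$ on this ball tend to $0$. For large $k$, the triangle inequality gives

$$\psi_k(a_k+h)\ge\psi_k(a_k)+\langle x^*,h\rangle-\varepsilon\|h\|\qquad(h\in\delta B_E).$$

This implies (9) with $t=t_k$, $u=u_k+t_ka_k$ and a large fixed $\lambda$. $\square$

**Proposition 4.3.** *Each $\partial_T$ is a quasi-homotone admissible subdifferential on the class of all Banach spaces. It has weak\* compact values and reduces to the Fréchet derivative when the latter exists. Moreover, $\partial^\natural$ is dominating, and the weak\* closed convex hull of $\partial^\natural f(x)$ is $\partial^bf(x)$.*

*Proof.* The definition gives (S2), the Lipschitz bound and weak\* compactness. If $f$ is Fréchet differentiable at $x$, its only $T$-limit along $E$ is $f'(x)|_E$.

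*Properties (S3)–(S5).* Taking $u=x$ in (9) proves (S4) and one inclusion in (S3). For convex $f$, the inequality in (9) extends to all $h\in E$. Letting $t\to0$ and then $\varepsilon\to0$ proves the other inclusion. Property (S5) follows by taking $E$ inside one factor.

*The sum rule.* Every $T$-limit of $f+g$ is a sum of $T$-limits of $f$ and $g$. The finite dimensional sum rule and compactness give $D_E(f+g)(x)\subset D_Ef(x)+D_Eg(x)$. Let $x^*\in\partial_T(f+g)(x)$, and let $\ell$ be a rate of $f$ near $x$. The sets

$$\{y^*\in\ell B_{X^*}:\ y^*|_E\in D_Ef(x),\ (x^*-y^*)|_E\in D_Eg(x)\}$$

are nonempty by the Hahn–Banach theorem. They are weak\* compact and decrease as $E$ increases. A common element gives the required decomposition. Taking $g=-f$ shows also that $\partial_Tf(x)\ne\emptyset$.

*Property (S6).* Nonemptiness settles the case $c=0$. Let $c>0$, $f=c\,g(A\,\cdot+b)$ and $x^*\in\partial_Tf(x)$. By (9), $x^*$ vanishes on $\ker A$. So $x^*=c\,y^*\circ A$ for a continuous linear form $y^*$. Each finite dimensional subspace of the range is the isomorphic image under $A$ of some $E$. Relation (9) then transfers to $g$ and $y^*$ at $Au+b$, with $\varepsilon$ and $\lambda$ multiplied by constants depending only on $c,A,E$. Thus $y^*\in\partial_Tg(Ax+b)$.

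*Quasi-homotonicity.* Definition 4.1 is the same for all compatible norms, so fix any one of them. Let $f\ge d_S$, $f|_S=0$ and $x\in S$. Let $\psi$ be a $T$-limit of $d_S$, obtained from $(u_k,t_k)$. Choose $z_k\in S$ with $\|u_k-z_k\|\le d_S(u_k)+t_k/k$. Then $\|z_k-x\|/t_k$ is bounded, and

$$f(z_k+t_kh)-f(z_k)\ge d_S(z_k+t_kh)\ge d_S(u_k+t_kh)-d_S(u_k)-t_k/k .$$

So some $T$-limit $\chi$ of $f$ satisfies $\chi\ge\psi$. Both functions vanish at $0$, whence $\partial^-\psi(0)\subset\partial^-\chi(0)$. Thus $D_Ed_S(x)\subset D_Ef(x)$ for every $E$.

*The convex hull.* Let $T=(0,\infty)$ and $v\neq0$. Using (9) with $E=\mathbb Rv$, we get $\langle x^*,v\rangle\le f^b(x;v)$ for all $x^*\in\partial^\natural f(x)$. Now let $c<f^b(x;v)$. For each $E$ containing $v$, there is a $T$-limit $\psi$ with $\psi(v)>c$. By the theorems of Rademacher and Fubini, $\langle\psi'(a),v\rangle\ge c$ at some point $a$ of differentiability. So the weak\* compact sets

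$$\{y^*\in\ell B_{X^*}:\ y^*|_E\in D_Ef(x),\ \langle y^*,v\rangle\ge c\}$$

are nonempty. They decrease as $E$ increases, so they have a common element. Hence $f^b(x;\cdot)$ is the support function of $\partial^\natural f(x)$. It majorizes the upper Dini derivative, as the choice $w=0$ shows. $\square$

Taking weak\* closed convex hulls preserves admissibility and quasi-homotonicity, since the hulls are weak\* compact. So $\partial^b$ has both properties. We can now answer the question in the title. Below, $\operatorname{cl}^*$ denotes weak\* closure.

**Theorem 4.4.** *Let $\partial$ be admissible and satisfy* (Q) *for $X\in\mathscr X$. For every locally Lipschitzian $f$ on $X$ and every $x\in X$,*

$$\bigcap_T\partial_Tf(x)\subset\operatorname{cl}^*\partial f(x).$$

*If $\partial$ is also dominating, then $\partial^\natural f(x)\subset\operatorname{cl}^*\partial f(x)$.*

*Consequently, within the family of quasi-homotone admissible subdifferentials on $\mathscr X$ with weak\* closed values:*

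*(a) the intersection of all members is $\bigcap_T\partial_T$;*

*(b) $\partial^\natural$ is the smallest dominating member;*

*(c) $\partial^b$ is the smallest dominating member with convex values, and hence the smallest member with convex values which contains $\partial^\diamond$.*

*Proof.* Fix $x^*$, a finite dimensional $E$ and $\varepsilon>0$. Let $T_\lambda$ be the set of all $t>0$ for which (9) has a solution $u$. These sets increase with $\lambda$.

If $\partial$ is dominating and $x^*\in\partial^\natural f(x)$, then some $T_\lambda$ is sufficient by Lemma 4.2.

If $x^*\in\bigcap_T\partial_Tf(x)$, then some $T_\lambda$ contains an interval $(0,t_0)$ and is again sufficient. Otherwise we could choose $t_k\in(0,1/k)\setminus T_k$ for each $k\geq1$, and Lemma 4.2 would give $x^*\notin\partial_Tf(x)$ for $T=\{t_k:k\ge1\}$.

In either case, apply Theorem 3.1 to $f-x^*$ with the set $T_\lambda$, with $V=\lambda^{-1}B_E$ and with $c=-\varepsilon/\lambda$. We obtain $y^*\in\partial f(x)$ such that $\|(y^*-x^*)|_E\|\le2\varepsilon$. Since $E$ and $\varepsilon$ are arbitrary, $x^*\in\operatorname{cl}^*\partial f(x)$. Assertions (a)–(c) now follow from Proposition 4.3 and the inclusion $\partial^\diamond\subset\partial^b$. $\square$

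**Example.** Domination cannot be omitted from (b). Near $0\in\mathbb R$, let $f(s):=s\sin\log\log(1/|s|)$, with $f(0):=0$. This function is Lipschitzian near $0$. Given $\alpha\in[-1,1]$, let $T$ be a null sequence along which the sine equals $\alpha$. Every $T$-limit is then $h\mapsto\alpha h$, so $\partial_Tf(0)=\{\alpha\}$. Thus the intersection in (a) can be empty, and the whole family need not have a smallest member.

## 5 Subdifferentials which extend a derivative

We have seen that admissibility and quasi-homotonicity are compatible with the Fréchet derivative. For the Gâteaux derivative, even the consequences of quasi-homotonicity recalled in Section 1 are lost. The next result involves only the space $X$.

**Theorem 5.1.** *Let $X\in\mathscr X$ be infinite dimensional. Let $\partial$ be admissible, with $\partial f(x)\subset\{f'(x)\}$ whenever $f:X\to\mathbb R$ is Gâteaux differentiable at $x$. For every compatible norm on $X$ there are closed sets $S_1,S_2$, with $0\in S:=S_1\cap S_2$, such that:*

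*(a) $d_S\le c(d_{S_1}+d_{S_2})$ on $X$ for some $c$, and $N(S_2,0)=\{0\}$, but formula* (1) *fails at $0$;*

*(b) the cone $N(S,0)$ changes under a suitable equivalent renorming;*

*(c) some Lipschitzian $f\ge d_S$ vanishes on $S$ and satisfies $\partial d_S(0)\not\subset\partial f(0)$.*

*Proof.* Write $X=Y\times\mathbb R\times\mathbb R^6$. Apply Proposition 3.3 to the given norm, with $n=7$, $\varepsilon=1/8$ and $\Lambda=1$. It suffices to construct the sets for the resulting norm $\nu$, since $A$ then carries them to sets with the same properties for the given norm.

*A curve which stays away from every line.* Choose unit vectors $w_k\in Y$, $k\ge0$, each at distance $1$ from the span of its predecessors. Define $\gamma:[0,\infty)\to Y$ by $\gamma(0)=0$ and $\gamma(2^{-k})=2^{-k}w_k$, with affine interpolation, and by $\gamma(r)=rw_0$ for $r\ge1$. Then $\gamma$ is Lipschitzian and $\|\gamma(r)\|\le r$. Moreover, $\gamma(r)/r$ lies in the segment $I_k:=[w_k,w_{k+1}]$ for $2^{-k-1}\le r\le2^{-k}$.

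The point $(1-\theta)w_j+\theta w_{j+1}$ of $I_j$ is at distance at least $\max(\theta,1-2\theta)\ge1/3$ from the span of $w_0,\dots,w_{j-1}$. So $I_k$ and $I_j$ are at least $1/3$ apart when $j\ge k+2$. Bounded subsets of a line are relatively compact and $2/7<1/3$. Hence only finitely many $I_k$ come within $1/7$ of a given line. Thus for each $y\in Y$ there is $r_y>0$ such that

$$\|ty-\gamma(r)\|\ge r/7\qquad(t\in\mathbb R,\ 0\le r\le r_y). \tag{10}$$

*The sets.* Define the Lipschitzian functions $a(q):=\|y-\gamma(|z|)\|$ and $b(q):=\big|s+R|z|\big|$, and put

$$S_1:=Z\cup\{a=0\},\qquad S_2:=\{b=0\}\cup\{a\ge|z|/7\}.$$

Then $S=Z\cup\{a=b=0\}$. Proposition 3.3(b), with $T=(0,\infty)$, gives

$$\sigma_{d_S}(e)\ge\tfrac17-\tfrac18>0. \tag{11}$$

(a) The function $d_{S_1}$ is constant along $e$, so $N(S_1,0)\subset e^\perp$ by Lemma 2.1. By (10), $S_2$ contains an initial segment of every ray from $0$. Hence $d_{S_2}$ has Gâteaux derivative $0$ at $0$, and $N(S_2,0)=\{0\}$. In view of (11), formula (1) fails.

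It remains to check the linear estimate. The Lipschitzian functions

$$m_1:=\min(|z|,a),\qquad m_2:=\min\big(b,(|z|/7-a)^+\big)$$

vanish on $S_1$ and $S_2$ respectively. So each $m_i$ is at most a constant multiple of $d_{S_i}$. Considering separately the cases $a\ge|z|/14$ and $a<|z|/14$, we find

$$\min(|z|,a+b)\le14(m_1+m_2).$$

Finally, comparing $q$ with the points $(y,s,0)$ and $(\gamma(|z|),-R|z|,z)$ of $S$ shows that $d_S$ is at most a constant multiple of $\min(|z|,a+b)$.

(b) Let $d'_S$ be the distance for the norm $7\|y\|+|s|+|z|$. Fix $q=(y,s,z)$, and take $t>0$ with $2t|z|\le r_y$. For every $u\in\mathbb R^6$,

$$7\|ty-\gamma(|u|)\|+|tz-u|\ge t|z| .$$

This follows from (10) if $|u|\le r_y$, and from the second term alone otherwise. Since $Z\subset S$, we get $d'_S(tq)=t|z|$. Thus $d'_S-|z|$ has Gâteaux derivative $0$ at $0$, and the sum rule gives $\partial d'_S(0)\subset e^\perp$. By (11), the two norms give different normal cones.

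(c) Take for $f$ a sufficiently large multiple of $d'_S$. $\square$

**Corollary 5.2.** *The moderate subdifferential is quasi-homotone for every norm on a finite dimensional space, and for no compatible norm on an infinite dimensional Banach space.*

*Proof.* The first assertion, which is elementary, follows from $\partial^\diamond=\partial^b$. The second is a case of Theorem 5.1. $\square$

Under (Q), the obstruction extends to every bornological derivative weaker than the Fréchet derivative. Let $\mathscr B$ be a family of bounded sets covering $X$, such that $[0,m]B$ lies in a member of $\mathscr B$ for all $B\in\mathscr B$ and $m>0$. The $\mathscr B$-derivative is defined by uniform convergence of the difference quotients on each member of $\mathscr B$. The proof below uses disjoint bumps, a standard device for separating notions of differentiability (see [1]).

**Corollary 5.3.** *Suppose some Lipschitzian function on $X\in\mathscr X$ is $\mathscr B$-differentiable but not Fréchet differentiable at some point. Then there is a function $f$ with rate $1$ and with $\mathscr B$-derivative $0$ at $0$ such that, for every admissible $\partial$ satisfying* (Q), *the weak\* closed convex hull of $\partial f(0)$ is $B_{X^*}$.*

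*Proof.* After normalization, we have a function $g$ with rate $1$, with $g(0)=0$ and with $\mathscr B$-derivative $0$ at $0$, such that $|g(t_kw_k)|\ge3\delta t_k$ for some $t_k\downarrow0$, unit vectors $w_k$ and $\delta\in(0,1/3]$. For each $B\in\mathscr B$, it follows that $d(w_k,B)\ge2\delta$ for all large $k$. Put

$$f(y):=\sup_k\big(\delta2^{-k}-\|y-2^{-k}w_k\|\big)^+ .$$

The open balls on which the terms are positive are pairwise disjoint.

Fix $B\in\mathscr B$ and $\varepsilon>0$. Suppose that $f(tw)>\varepsilon t$ with $w\in B$ and $t>0$. Then for some $k$ we have $2^kt<\delta/\varepsilon$ and $\|2^ktw-w_k\|<\delta$. So $w_k$ is within $\delta$ of $[0,\delta/\varepsilon]B$, which bounds $k$ from above. Since $t\|w\|\ge(1-\delta)2^{-k}$, the number $t$ is bounded away from $0$. Hence $f$ has $\mathscr B$-derivative $0$ at $0$.

Let $\|v\|=1$. For $\delta2^{-k-1}<t\le\delta2^{-k}$, put $x_t:=2^{-k}(w_k-\delta v)$. Then $\|x_t\|\le4t/\delta$, and $f(x_t+rv)=r$ for $0\le r\le t$. Theorem 3.1 with $V=\{v\}$ gives $\sigma_f(v)\ge1$. The Lipschitz bound gives the reverse inequality. $\square$
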